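\documentclass[twocolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\s}{\mathbf{s}}

\begin{document}
\title{On ``PGNN Supremacy'' by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This theoretical note gives a simpler proof of Weng's theorem that the
Pure-Guess Nearest Neighbor (PGNN) classifier, when post-selected on its
validation and test sets, meets every error requirement on them. PGNN draws
tables of labels at random until one is good enough. On average, all tables
are drawn equally often. The true table is drawn at most once. There are
finitely many tables, so training ends with probability one. This proof
leaves the algorithm unchanged and evaluates no probability. It also gives a
sharp bound on the mean number of runs.
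\end{abstract}

\section{INTRODUCTION}

The subject of this note is Theorem~1 of \citet{Weng22b}, named PGNN
Supremacy. It says that a trainer who holds the test set, and may keep trying,
can report any test error by guessing alone. Our aim is to prove it without a
calculation.

The theorem has a precursor for a nearest neighbor classifier with a threshold
\citep{Weng22a}, and it was later extended to cross-validation \citep{Weng24}.
Its proof is the usual proof of the infinite monkey theorem \citep{MathWorld}.
One computes the probability that a run guesses every label, takes the
complement, raises it to the $n$th power, and lets $n$ tend to infinity. We
replace these steps by two observations.
\begin{description}
\item[Observation 1:] on average, all tables of labels are drawn equally
often.
\item[Observation 2:] the true table is drawn at most once.
\end{description}

In everyday terms, roll a fair die until it shows a six. No roll favors a
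face, so on average each face appears as often as the six, which appears at
most once. The game therefore lasts at most six rolls on average.

Observation~1 is a classical idea. It solves the puzzle of the families who
stop having children at the first boy \citep{Gamow58,Khovanova11}, and it
underlies Wald's identity \citep{Wald44}. The closest earlier argument that we
know is the fair-game method of \citet{Li80} for waiting times, worked out for
a single symbol with a martingale by \citet{Khoshnevisan05}. Our contribution
is only to reduce Weng's theorem to this symmetry, which we verify directly.
None of the cited results is used in the proof.

Section~\ref{SE:Conditions} lists the hypotheses and Section~\ref{SE:Maps}
fixes the notation. Section~\ref{SE:Post} gives the proof and compares it with
the alternatives. Section~\ref{SE:Conclusions} concludes.

\section{FOUR CONDITIONS}
\label{SE:Conditions}

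The data consist of a fitting set $F$, a validation set $V$ and a test set
$T$, with labels in a nonempty set $L$. Images are scanned by windows, and
each window is normalized to a vector, called its \emph{sample}. Some or all
of the windows are annotated with a label.

We work under the same conditions as \citet{Weng22b}, who states them in the
theorem, its proof and the description of PGNN. (1) The data sets, the label
set and the set of scan windows are finite. (2) The annotation is consistent:
equal samples never have different annotated labels. (3) The guessed labels
are independent and uniform on $L$. (4) The trainer holds $P=V\cup T$, may
select classifiers by their errors on $P$, and has no preset limit on time or
storage.

\section{TWO MAPPINGS}
\label{SE:Maps}

Regard $F$ as a set of labeled samples. Let $S$ be the set of samples that
come from scan windows of $P$ and do not occur in $F$, and let $k=|S|$. A
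\emph{table} is a mapping
\[
g:S\to L .
\]
There are $|L|^k$ tables. The \emph{true table} $g^*$ gives each sample its
annotated label, or an arbitrary fixed label if it has none. It is well
defined by Condition~(2).

The second mapping is the classifier $f_g$. It stores $F$ and the pairs
$(\s,g(\s))$ for $\s\in S$, and it answers a query with the label of a nearest
stored sample.

\section{POST-SELECTIONS}
\label{SE:Post}

\subsection{Validation and Test Errors}

The validation error of $f_g$ is the fraction of annotated scan windows of $V$
that it labels incorrectly. The test error is the same fraction for $T$. The
proof of Theorem~\ref{TM:Main} applies equally to any other scoring rule that
gives zero error when all these windows are labeled correctly.

\subsection{Pure-Guess Nearest Neighbor}

\begin{definition}[PGNN, after \citealp{Weng22b}]
Fix requirements $e_v,e_t\ge0$. Training stores $F$ and then performs a
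sequence of runs. Each run guesses a fresh label for every sample in $S$,
overwriting the previous guesses, and so draws a table $g$. If $f_g$ has
validation error at most $e_v$ and test error at most $e_t$, training ends and
returns $f_g$. Otherwise another run takes place.
\end{definition}

By Condition~(3), a run draws all tables with equal probability, whatever the
earlier runs drew.

\begin{theorem}[PGNN Supremacy]
\label{TM:Main}
Assume Conditions (1)--(4) and let $e_v,e_t\ge0$. With probability one, PGNN
returns a classifier that meets both requirements, using finite time and
storage. Moreover, the mean number of runs is at most $|L|^k$.
\end{theorem}

\begin{proof}
Count how often each table is drawn.

\emph{All tables have the same mean count.} The mean count of $g$ is
\[
\sum_{n\ge1}\Pr(\text{run $n$ takes place and draws $g$}).
\]
No term depends on $g$: the earlier runs decide whether run $n$ takes place,
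and it then draws uniformly.

\emph{The true table is drawn at most once.} Each sample from $P$ is stored,
so it is its own nearest neighbor. Hence $g^*$ gives zero errors, and drawing
it ends the training.

Thus every table has mean count at most $1$, and the mean number of runs is at
most the number of tables. A count with finite mean is finite with probability
one. Each run takes finite time and reuses the same finite storage, and the
last run meets both requirements by definition.
\end{proof}

The proof does not presuppose that training ends. All terms are nonnegative,
so means add even if a count is allowed to be infinite. The cases $k=0$ and
$|L|=1$ need no separate treatment.

The conclusion is sharp. Suppose that every sample in $S$ is annotated and
$e_v=e_t=0$. Then only $g^*$ ends the training, so its count is $1$ with
probability one, and the mean number of runs is exactly $|L|^k$. If also
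$|L|^k>1$, then ``with probability one'' cannot become ``always'', because
drawing one wrong table forever is a possible outcome.

\subsection{Absence of Calculation}

What has been saved? Unlike the original proof, ours never finds the
probability $p$ that a run succeeds, never multiplies probabilities across
runs, and needs no fact about geometric sequences. It uses one symmetry and
the additivity of means.

Three other standard routes lead to termination. The second Borel--Cantelli
lemma gives it at once, but that lemma already contains the statement to be
proved. The fair-game method uses a martingale and optional stopping. The
folklore first-step equation $q=(1-p)q$, for the probability $q$ of never
stopping, is as brief on the page as our argument. However, it needs the
entire infinite sequence of later draws to be a copy of the original sequence,
independent of the first draw, and it does not bound the mean. Our proof
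compares only one draw with its finite past.

If ``finite but unbounded'' time is read as an arbitrarily large finite
budget, the same proof needs only finite sums on a finite probability space.

\begin{theorem}[Finite budget]
If training is cut off after $b\ge1$ runs, the probability that it has not met
the requirements is at most $|L|^k/b$.
\end{theorem}

\begin{proof}
Both observations hold with the sum restricted to $n\le b$, so the mean number
of runs is at most $|L|^k$. A failed training uses all $b$ runs, so this mean
is at least $b$ times the probability of failure.
\end{proof}

This recovers the limit with which the original proof ends. The original
calculation gives a faster, exponential rate in $b$, but no rate is part of
Weng's theorem.

\section{CONCLUSIONS}
\label{SE:Conclusions}

PGNN Supremacy holds because guessing favors no table and the true table
cannot be drawn twice. This proves the theorem for the original random
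algorithm and for all requirements, including zero. The original proof was
already short, so the gain lies mainly in removing its calculation while also
obtaining the sharp mean time. The theorem shows that an error used for
selection cannot by itself certify a classifier. The allegations in
\citet{Weng22b} about particular projects are a separate matter and do not
follow from it.

\end{document}
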